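# A Representer Theorem with 2N − 1 Coefficients for Every Spectral Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of an operator between two Hilbert spaces from $N$ ratings, with a penalty on its singular values. The representer theorem of Abernethy, Bach, Evgeniou and Vert expands a solution over as many as $N^2$ tensors. Representations with $N$ coefficients are known for norms and other convex penalties. We show that linearly many coefficients suffice for every spectral penalty and every loss, with no convexity or continuity assumption. Whenever a solution exists, there is one that is a limit of operators obtained by applying a scalar function to the singular values of an expansion over a fixed set of at most $2N-1$ tensors. This number is optimal. For almost every kernel matrix, including Gaussian kernels at almost all attributes, the $N$ observed tensors are enough. For these kernels, and for the usual losses and penalties, we also give a formula without limits that holds for all solutions.

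## 1. Introduction

In collaborative filtering (CF), the ratings that some users gave to some objects are used to predict the missing ratings. Abernethy et al. (2009) represent users and objects as vectors in two Hilbert spaces, so that kernels can encode their attributes. They then estimate an operator between these spaces under a penalty on its singular values. This covers rank constraints, the trace norm and the Hilbert–Schmidt norm.

Their main theorem says that, given ratings of $N$ pairs $(x_i,y_i)$, a solution can be sought in the form
$$F=\sum_{i,j=1}^N\alpha_{ij}\,x_i\otimes y_j .$$
For the Hilbert–Schmidt penalty, the $N$ diagonal terms suffice. For other norms, duality relates the solution to an expansion over the diagonal terms (Argyriou et al., 2010). Convex duality does not apply to rank constraints or to concave penalties. To our knowledge, the quadratic count has not been improved for the full class of spectral penalties.

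In general, no smaller *linear* space contains a solution for all spectral penalties. We show that the count becomes linear in $N$ once a single nonlinear operation is allowed: replacing each singular value $\tau$ of the expansion by a number $\varphi(\tau)$. We call $\varphi$ a filter. Let $\rho\le N$ be the largest rank of a combination of the tensors $x_i\otimes y_i$. Our contributions are the following.

- For all data, losses and spectral penalties, a solvable problem has a solution of rank at most $\rho$ that is a limit of filtered expansions. These use the $N$ observed pairs and at most $\rho-1$ other pairs. The singular vectors of this solution are also given exactly by at most $\rho$ nested diagonalizations of such expansions.
- The count $N+\rho-1$ is optimal for every $N$ and $\rho$.
- For almost every user kernel matrix, no other pair is needed. The search space then has dimension at most $2N-1$ instead of $N^2$, and this bound is also optimal.

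The paper is organized as follows. Section 2 sets up the problem and Section 3 discusses related approaches. Section 4 states the representer theorems and the resulting finite-dimensional problem. Section 5 shows that they are sharp. The longer proofs are in the appendices.

## 2. Spectral regularization and filtered expansions

### 2.1 The estimation problem

Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces. The data are nonzero users $x_i\in\mathcal X$, nonzero objects $y_i\in\mathcal Y$ and ratings $t_i$, for $i=1,\dots,N$. Users and objects may be repeated. A compact operator $F:\mathcal Y\to\mathcal X$ has singular values $\sigma_1(F)\ge\sigma_2(F)\ge\cdots$, and its vector of predictions is
$$AF=(\langle x_i,Fy_i\rangle)_{i\le N}.$$

As in Abernethy et al. (2009), a *spectral penalty* is a function $\Omega(F)=\sum_k s_k(\sigma_k(F))$, where each $s_k:[0,\infty)\to[0,\infty]$ is nondecreasing and vanishes at $0$. For $\lambda>0$ and a loss $\ell$ with values in $\mathbb R\cup\{+\infty\}$, we consider
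$$\min_{F\text{ compact}}\ R(AF)+\lambda\Omega(F),\qquad R(z)=\frac1N\sum_{i=1}^N\ell(z_i,t_i).\tag{1}$$
A *solution* is a minimizer with finite value.

We say that $G$ *dominates* $F$ if $AG=AF$ and $\sigma_k(G)\le\sigma_k(F)$ for all $k$. An operator that dominates a solution is a solution, whatever the loss and the penalty.

Let $\mathcal X_N$ and $\mathcal Y_N$ be the spans of the users and of the objects, and let $\mathcal M=\mathcal X_N\otimes\mathcal Y_N$. We identify $\mathcal M$ with a space of matrices in orthonormal bases, so that $x\otimes y=xy^\top$, and give it the Frobenius inner product. Orthogonal projections are denoted by $\Pi$. The theorem of Abernethy et al. (2009, Theorem 3) rests on the fact that
$$\Pi_{\mathcal X_N}F\,\Pi_{\mathcal Y_N}\in\mathcal M\ \text{ dominates }F.\tag{2}$$

### 2.2 Sparse expansions and filters

For $E\subset\{1,\dots,N\}^2$, let
$$L_E=\operatorname{span}\{x_i\otimes y_j:(i,j)\in E\}.$$
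The observed pairs form the diagonal $\Delta$. We write $L=L_\Delta$ and $A^*c=\sum_ic_i\,x_i\otimes y_i$, and we set
$$\rho=\max_{Z\in L}\operatorname{rank}Z.$$
By the Cauchy–Binet formula, $\rho$ is the largest number of observations whose users are linearly independent and whose objects are linearly independent. For strictly positive definite kernels, it is the size of a maximum matching in the bipartite graph of ratings.

**Definition 1.** A *filter* is any function $\varphi:[0,\infty)\to\mathbb R$ with $\varphi(0)=0$. If $W=\sum_k\tau_k\,u_k\otimes v_k$ is a singular value decomposition (SVD), we set
$$\varphi(W)=\sum_k\varphi(\tau_k)\,u_k\otimes v_k .$$
We denote by $\mathcal F_E$ the closure in $\mathcal M$ of the set of operators $\varphi(W)$ of rank at most $\rho$, where $W\in L_E$ and $\varphi$ is a filter.

The operator $\varphi(W)$ is the generalized matrix function of Hawkins and Ben-Israel (1973). It equals $Wp(W^\top W)$ for an interpolating polynomial $p$, so it does not depend on the choice of SVD.

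The set $\mathcal F_E$ is semialgebraic, and
$$\dim\mathcal F_E\le|E|+\rho-1.\tag{3}$$
Indeed, we may take $\|W\|=1$. There are finitely many ways to choose which of the distinct singular values of $W$ receive a nonzero value. For each choice, $\varphi(W)$ is a semialgebraic function of $W$ and of at most $\rho$ real numbers. Semialgebraic images and closures do not increase dimension. For these and the other standard facts on semialgebraic sets used below, see Bochnak et al. (1998).

## 3. Related approaches

**Linear representer theorems.** The classical theorem (Schölkopf et al., 2001) places the Hilbert–Schmidt solution in $L$. Argyriou et al. (2009) and Argyriou and Dinuzzo (2014) characterize the regularizers for which solutions lie in prescribed linear spaces built from the data. Signoretto et al. (2013) extend the theorem of Abernethy et al. to tensors. For a general spectral penalty, none of these results gives a space smaller than $\mathcal M$.

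**Convex penalties.** The closest earlier work is that of Argyriou et al. (2010). For orthogonally invariant norms, they use von Neumann's theory to describe solutions through the singular vectors of an element of $L$. The idea of such a description is theirs. Unser (2021) gives a related result in Banach spaces, and Marteau-Ferey et al. (2020) give a dual formulation for positive operators. Boyer et al. (2019) bound the number of atoms in a solution for convex regularizers. For particular penalties such as the trace norm, rank bounds of this type can be smaller than $\rho$.

**Nonconvex optimality conditions.** It is known that a stationary point of an orthogonally invariant problem shares an SVD with its multiplier (Lewis and Sendov, 2005; see also the commutation principle of Ramírez et al., 2013). This does not yet give a representation, for two reasons. The multiplier may vanish on the singular vectors of the solution, as it does for a pure rank constraint with a smooth loss. It may also have repeated singular values, and then it does not determine these vectors. Our proofs deal with these two degeneracies. The iteration in Appendix B is in the spirit of facial reduction (Borwein and Wolkowicz, 1981). The regularity condition of Section 4.3 is a form of Arnold's (1972) transversality condition for multiple eigenvalues.

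## 4. Representer theorems

### 4.1 The case of increasing filters

We first recall why filtered expansions must appear in any representer theorem for spectral penalties. The argument is standard convex duality.

**Proposition 2.** *Let $Z\in L$ and let $\varphi$ be an increasing bijection of $[0,\infty)$. Then $\varphi(Z)$ is the unique solution of (1) for the square loss, some ratings and some spectral penalty.*

*Proof.* Write $Z=A^*c$ and $F_0=\varphi(Z)$. Take $\lambda=1$, $s_k(u)=\int_0^u\varphi^{-1}$ and $t=AF_0+Nc/2$. Expanding the square gives
$$R(AF)\ge R(AF_0)-\langle Z,F-F_0\rangle .$$
The inequalities of von Neumann and Young give
$$\langle Z,F\rangle\le\sum_k\sigma_k(Z)\sigma_k(F)\le\Omega(F)+\sum_k\int_0^{\sigma_k(Z)}\varphi ,$$
with equalities at $F_0$. So $F_0$ is a solution, and every solution $F$ gives equalities as well. Equality in Young's inequality means that $\sigma_k(F)=\varphi(\sigma_k(Z))$ for all $k$, so $F$ has finite rank. Equality in von Neumann's inequality means that $F$ and $Z$ have a common SVD with both spectra in decreasing order (Lewis and Sendov, 2005). Hence $F=F_0$. ∎

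### 4.2 A sparse representer theorem for all spectral penalties

To describe singular vectors exactly in the presence of ties, we use one operator to break the ties of another. For $W\in\mathcal M$, define the self-adjoint operator
$$\widehat W(u,v)=(Wv,W^\top u)\quad\text{on }\mathcal H=\mathcal X_N\oplus\mathcal Y_N.$$
Its eigenvectors with positive eigenvalues are, up to scaling, the singular pairs of $W$.

We define the *cells* of a list $W^1,\dots,W^j$ recursively. The empty list has the single cell $\mathcal H$. The cells of $W^1,\dots,W^j$ are the eigenspaces of the compressions $\Pi_H\widehat{W^j}|_H$, where $H$ ranges over the cells of $W^1,\dots,W^{j-1}$.

A list *resolves* $G$ if $G=\sum_{k\le r}g_k\,u_k\otimes v_k$, where the $g_k$ are real, $(u_k)$ and $(v_k)$ are orthonormal families, and each line $\mathbb R(u_k,v_k)$ is a cell.

The following theorem, proved in Appendix B, is our main result.

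**Theorem 3.** *For every compact operator $F$, there are an operator $G\in\mathcal M$ of rank at most $\rho$ that dominates $F$, and a set $E\supset\Delta$ with*
$$|E|\le N+\rho-1\le2N-1,$$
*such that:*

1. *$G$ is resolved by a list of at most $\rho$ elements of $L_E$;*
2. *there are filters $\varphi_n$ and coefficients $\alpha^{(n)}\in\mathbb R^E$ with*
$$G=\lim_{n\to\infty}\varphi_n\Big(\sum_{(i,j)\in E}\alpha^{(n)}_{ij}\,x_i\otimes y_j\Big),$$
*and every term of the sequence has the same singular values as $G$.*

*In particular, for any loss and any spectral penalty, if (1) has a solution, then it has one in $\mathcal F_E$ for such a set $E$.*

Since $\mathcal F_E\subset\mathcal M$, this implies the theorem of Abernethy et al. under the same hypotheses. The set $E$ depends on the problem, but there are finitely many choices. By (3), the union of the corresponding sets $\mathcal F_E$ has dimension at most $3N-2$, whereas $\mathcal M$ can have dimension $N^2$.

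### 4.3 A representer theorem with N coefficients for almost every kernel

Group the SVD of $Z\in\mathcal M$ as
$$Z=\sum_{b=1}^q\tau_b\,U_bV_b^\top,\tag{4}$$
where $\tau_1>\dots>\tau_q>0$, and the matrices $[U_1\cdots U_q]$ and $[V_1\cdots V_q]$ have orthonormal columns. Let $\mathcal S(Z)$ be the space of operators $\sum_bU_bP_bV_b^\top$ with all $P_b$ symmetric. Writing $\operatorname{sym}M=(M+M^\top)/2$, the orthogonal projection onto this space is
$$\Pi_ZW=\sum_bU_b\operatorname{sym}(U_b^\top WV_b)\,V_b^\top .$$

**Definition 4.** The inputs $(x_i,y_i)_{i\le N}$ are *regular* if, for every $Z\in L$, every element of $\mathcal S(Z)$ can be written as $\varphi(Z)+\Pi_ZZ'$ with a filter $\varphi$ and $Z'\in L$.

Regularity does not involve the ratings, the loss or the penalty. The next proposition, proved in Appendix C, shows that it is the typical case.

**Proposition 5.** *Fix the objects and the pattern of who rated what. Suppose that the $p$ distinct users are linearly independent, with Gram matrix $K$. There is a nonzero polynomial in the correlations $K_{ab}/\sqrt{K_{aa}K_{bb}}$, $a<b$, outside whose zero set the inputs are regular.*

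*In particular, let $d\ge1$, $\gamma>0$ and $0<\eta\le1$, and let*
$$K_{ab}=\eta\,e^{-\gamma\|\xi_a-\xi_b\|^2}+(1-\eta)\delta_{ab}.$$
*Then the inputs are regular for Lebesgue-almost all user attributes $\xi_1,\dots,\xi_p\in\mathbb R^d$.*

The last kernel is the mixture of attribute and Dirac kernels proposed by Abernethy et al., with a Gaussian attribute kernel. Nothing is required of the object kernel.

An *inversion* of $\varphi$ on $Z$ is a pair $(k,l)$ with $\sigma_k(Z)>\sigma_l(Z)$ and $\varphi(\sigma_k(Z))<\varphi(\sigma_l(Z))$. We say that $\Omega$ has *positive slopes* if
$$\liminf_{v\uparrow u}\frac{s_k(u)-s_k(v)}{u-v}>0\quad\text{whenever }u>0\text{ and }s_k(u)<\infty .$$
This holds for $\sum_k\sigma_k^p$ with any $p>0$ and for $\sum_k\log(1+\sigma_k)$. It remains true when a rank constraint is added.

**Theorem 6.** *Suppose that the inputs are regular.*

1. *Every compact $F$ is dominated by an operator*
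$$G=\lim_{n\to\infty}\varphi_n(Z_n),\qquad Z_n=\sum_{i=1}^Nc_i^{(n)}\,x_i\otimes y_i .$$
*Each $\varphi_n$ is nonnegative and has at most $N-1$ inversions on $Z_n$, and $\sigma_k(\varphi_n(Z_n))\le\sigma_k(F)$ for all $k$. In particular, if (1) has a solution, then it has one in $\mathcal F_\Delta$.*
2. *If $R$ is locally Lipschitz and $\Omega$ has positive slopes, then every solution of (1) has the form*
$$F=\varphi(Z)+\Pi_ZZ',\qquad Z,Z'\in L.$$

The proof is in Appendix D. Compared with Proposition 2, part 1 says that a nonconvex penalty requires reversing the order of at most $N-1$ pairs of singular values. Part 2 covers every finite convex loss. Its second term can be absorbed in the filter when the positive singular values of $Z$ are simple.

### 4.4 The reduced problem

Let $X$ and $Y$ be the matrices whose rows are the coordinates of the $x_i$ and the $y_i$ in orthonormal bases of $\mathcal X_N$ and $\mathcal Y_N$. They are obtained by factoring the two $N\times N$ kernel matrices as $XX^\top$ and $YY^\top$.

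**Corollary 7.** *For any continuous real-valued loss and any spectral penalty, the infimum in (1), attained or not, equals*
$$\inf_{\alpha,\varphi}\ R\Big(\operatorname{diag}\big(X\,\varphi(X^\top\alpha Y)\,Y^\top\big)\Big)+\lambda\,\Omega\big(\varphi(X^\top\alpha Y)\big),$$
*where $\alpha\in\mathbb R^{N\times N}$ has at most $\rho-1$ nonzero off-diagonal entries. For regular inputs, $\alpha$ can be taken diagonal.*

*Proof.* The displayed objective is that of (1) at $\varphi(\sum\alpha_{ij}x_i\otimes y_j)$. Given $F$, the terms of the sequences in Theorems 3 and 6 have penalty at most $\Omega(F)$, and their predictions converge to $AF$. ∎

## 5. Optimality

Fix the inputs. Call a subset of $\mathcal M$ *universal* if it contains a solution of every solvable problem (1) with the square loss.

**Proposition 8.**

1. *For all $1\le\rho\le N$, there is a solvable problem (1) with these parameters such that $\mathcal F_E$ contains no solution when $|E|<N+\rho-1$.*
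2. *For all inputs, every universal set contains an operator of rank $\rho$.*
3. *Suppose that the inputs are unit vectors and $|\langle x_i,x_j\rangle|\ne|\langle y_i,y_j\rangle|$ for all $i\ne j$. Then $\mathcal M$ is the only universal linear space.*
4. *Suppose that $(x_i)_{i\le N}$ and $(y_i)_{i\le N}$ are linearly independent families and that no $\langle x_i,x_j\rangle$ vanishes. Then every semialgebraic universal set has dimension at least $2N-1$.*

For regular inputs as in part 4, Theorem 6 and (3) show that $\mathcal F_\Delta$ is a universal set of the least possible dimension.

*Proof.* (1) Take Dirac kernels with $\rho$ users and $N$ objects. Let each object be rated once, and let each user rate at least one object. The maximal rank in $L$ is then $\rho$. Use the square loss, ratings equal to $1$, and the constraint $\operatorname{rank}F\le1$.

The all-ones matrix has zero loss. So every solution is a matrix $uv^\top$ whose observed entries equal $1$, and all its entries are nonzero. View $E$ as a bipartite graph on the $N+\rho$ users and objects. If $|E|<N+\rho-1$, then some user and some object lie in different components. The corresponding entry vanishes in $Wp(W^\top W)$ for every $W\in L_E$ and every polynomial $p$. It therefore vanishes on $\mathcal F_E$.

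(2) Apply Proposition 2 to an element of $L$ of rank $\rho$.

(3) By Proposition 2, a universal linear space contains $Z$ and $ZZ^\top Z$ for all $Z\in L$. Take $Z=a\,x_i\otimes y_i+b\,x_j\otimes y_j$, and put $\kappa=\langle x_i,x_j\rangle$ and $\kappa'=\langle y_i,y_j\rangle$. Modulo $L$, the coefficients of $a^2b$ and $ab^2$ in $ZZ^\top Z$ are
$$\kappa\,x_i\otimes y_j+\kappa'\,x_j\otimes y_i\quad\text{and}\quad\kappa'\,x_i\otimes y_j+\kappa\,x_j\otimes y_i .$$
Since $\kappa^2\ne\kappa'^2$, the space contains $x_i\otimes y_j$.

(4) Let $O$ be the set of $c\in\mathbb R^N$ such that $c_1=1$ and $A^*c$ has $N$ distinct positive singular values. It is open in the hyperplane $c_1=1$. It is nonempty, because for $c_i=\varepsilon^{i-1}$ the $k$-th singular value is of order $\varepsilon^{k-1}$ as $\varepsilon\downarrow0$.

For $c\in O$, let $(u_k,v_k)$ be the ordered singular pairs of $A^*c$. By Proposition 2, a universal set contains $\sum_kg_k\,u_k\otimes v_k$ whenever $g_1>\dots>g_N>0$. This operator determines $g$ and each $u_k\otimes v_k$.

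If $c$ and $c'$ give the same operator, then $(A^*c')(A^*c)^{-1}$ is self-adjoint on $\mathcal X_N$. It has the eigenvectors $x_i$, with eigenvalues $c_i'/c_i$. No two of the $x_i$ are orthogonal, so these eigenvalues are equal, and $c=c'$. The universal set thus contains an injective semialgebraic image of an open subset of $\mathbb R^{2N-1}$. ∎

The limits in Theorem 3 and in part 1 of Theorem 6 cannot be removed. Take $N=2$ and unit vectors with $\langle x_1,x_2\rangle,\langle y_1,y_2\rangle\notin\{0,\pm1\}$. Let $(u_1,u_2)$ and $(v_1,v_2)$ be their Gram–Schmidt bases, and let $F=2u_1\otimes v_1+u_2\otimes v_2$.

If $G\in\mathcal M$ dominates $F$, then $\langle u_1,Gv_1\rangle=2\ge\sigma_1(G)$, so $G$ is diagonal in these bases. The second prediction then gives $G=F$. If $F=\varphi(W)$, then $W$ has rank two, and it is diagonal by Lemma 9 below. Its expansion therefore involves both $x_1\otimes y_2$ and $x_2\otimes y_1$, whereas $\rho-1=1$.

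## 6. Conclusion

Up to filtering and closure, every spectral penalty admits a representer theorem with $N+\rho-1$ coefficients, and with $N$ coefficients for almost every kernel. These results concern the size of the representation. The reduced problem is still nonconvex, and we do not claim an efficient algorithm for it. Natural next questions are how local methods behave in the new coordinates, and how to select the additional pairs for kernels that are not regular.

## Appendix A. Two lemmas on singular vectors

Say that $G,Z\in\mathcal M$ are *aligned* if $GZ^\top$ and $G^\top Z$ are symmetric. Equivalently, $Z$ is orthogonal to $JG+GJ'$ for all skew-symmetric $J$ and $J'$. The following description is classical.

**Lemma 9.** *If $G$ is aligned with $Z$, written as in (4), then $G=\sum_bU_bP_bV_b^\top+G_0$, where each $P_b$ is symmetric and $G_0\in\ker Z^\top\otimes\ker Z$.*

*Proof.* Work in singular bases of $Z$, and pad both matrices with zeros to make them square. Then $Z=\operatorname{diag}(z_k)$ with $z_k\ge0$. Alignment reads $G_{kl}z_l=G_{lk}z_k$ and $G_{lk}z_l=G_{kl}z_k$. Adding and subtracting gives
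$$(z_k-z_l)(G_{kl}+G_{lk})=0,\qquad(z_k+z_l)(G_{kl}-G_{lk})=0.$$
Thus $G_{kl}=0$ if $z_k\ne z_l$, and $G_{kl}=G_{lk}$ if $z_k=z_l>0$. ∎

We use the following fact from first-order perturbation theory (Kato, 1976, Chapter II).

**(P)** Let $S$ and $S'$ be self-adjoint operators on a Euclidean space, and let $H$ be the eigenspace of $S$ for the eigenvalue $\tau$. Suppose that $z\in H$ is an eigenvector of $\Pi_HS'|_H$ with simple eigenvalue $w$. Then, for small $\varepsilon>0$, the operator $S+\varepsilon S'$ has a simple eigenvalue $\tau+\varepsilon w+o(\varepsilon)$, with an eigenvector that tends to $z$.

**Lemma 10.** *Suppose that a list of elements of a subspace $L'\subset\mathcal M$ resolves $G$. Then $G=\lim\varphi_n(W_n)$, where $W_n\in L'$ and each $\varphi_n(W_n)$ has the same singular values as $G$.*

*Proof.* We may assume that $G\ne0$. Let $W^1,\dots,W^m$ be the list, and write $G=\sum_{k\le r}g_ku_k\otimes v_k$ as in the definition. Put $z_k=(u_k,v_k)$, and let $H_j(k)$ be the cell of $W^1,\dots,W^j$ that contains $z_k$.

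We claim that, for each $j<m$ and $\delta>0$, there is $W\in L'$ with the following property. For every $k$, the compression of $\widehat W$ to $H_j(k)$ has a simple eigenvalue with an eigenvector at distance less than $\delta$ from $z_k$.

For $j=m-1$, take $W=W^m$. If $W$ works for some $j\ge1$, then $W^j+\varepsilon W$ works for $j-1$ when $\varepsilon$ is small. This follows from (P) in each space $H_{j-1}(k)$, because $H_j(k)$ is an eigenspace of the compression of $\widehat{W^j}$ to that space. The claim follows by downward induction.

The case $j=0$ gives $W_n\in L'$ and simple eigenvalues $\mu_{k,n}$ of $\widehat W_n$, with eigenvectors $(u_{k,n},v_{k,n})\to z_k$ of norm $\sqrt2$. Changing the sign of the second component conjugates $\widehat W_n$ to $-\widehat W_n$. So $(u_{k,n},-v_{k,n})$ is an eigenvector for the simple eigenvalue $-\mu_{k,n}$.

For large $n$, these $2r$ eigenvectors are linearly independent, since their limits are orthogonal. The $2r$ numbers $\pm\mu_{k,n}$ are therefore distinct and nonzero, and the eigenvectors are orthogonal. It follows that $(u_{k,n})_k$ and $(v_{k,n})_k$ are orthonormal families, and that the $|\mu_{k,n}|$ are distinct simple singular values of $W_n$.

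Set $\varphi_n(|\mu_{k,n}|)=\operatorname{sign}(\mu_{k,n})\,g_k$, and $\varphi_n=0$ elsewhere. Then $\varphi_n(W_n)=\sum_kg_k\,u_{k,n}\otimes v_{k,n}$, which has the required properties. ∎

## Appendix B. Proof of Theorem 3

By (2), the set of elements of $\mathcal M$ that dominate $F$ is nonempty. It is compact, so it has an element $G$ of least Frobenius norm. If $G=0$, there is nothing to prove. Otherwise we build a resolving list one element at a time.

### B.1 Block structures

At each stage we have a list, matrices $U_b$ and $V_b$ with $r_b\ge1$ columns for $b=1,\dots,q$, and subspaces $\mathcal X_0\subset\mathcal X_N$ and $\mathcal Y_0\subset\mathcal Y_N$. They satisfy the following conditions.

- The columns of $[U_1\cdots U_q]$ are orthonormal and orthogonal to $\mathcal X_0$. The same holds for $[V_1\cdots V_q]$ and $\mathcal Y_0$.
- Each space $H_b=\{(U_ba,V_ba):a\in\mathbb R^{r_b}\}$ is a cell of the list. So is $\mathcal X_0\oplus\mathcal Y_0$, unless it is zero.
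- The operator $G$ has the form
$$G=\sum_{b=1}^qU_bP_bV_b^\top+G_0,\qquad P_b\text{ symmetric},\quad G_0\in\mathcal X_0\otimes\mathcal Y_0.\tag{5}$$

Initially the list is empty, $q=0$, $\mathcal X_0=\mathcal X_N$ and $\mathcal Y_0=\mathcal Y_N$. We write $r=\sum_br_b$.

Let $\mathcal S$ be the space of all operators of the form (5). Let $\mathcal S'$ be the orthogonal complement in $\mathcal S$ of the operators $U_bV_b^\top$, and let $\Pi'$ be the projection of $\mathcal M$ onto $\mathcal S'$. For $W\in\mathcal M$, put
$$W_{(b)}=\operatorname{sym}(U_b^\top WV_b),\qquad W_{(0)}=\Pi_{\mathcal X_0}W\,\Pi_{\mathcal Y_0}.$$
Then $\Pi'W=0$ if and only if $W_{(0)}=0$ and each $W_{(b)}$ with $b\ge1$ is a multiple of the identity.

The compact group
$$\Gamma=O(r_1)\times\dots\times O(r_q)\times O(\mathcal X_0)\times O(\mathcal Y_0)$$
acts isometrically on $\mathcal S$, by $P_b\mapsto Q_bP_bQ_b^\top$ and $G_0\mapsto QG_0Q'^\top$. This action preserves singular values. It fixes each $U_bV_b^\top$, so it preserves the affine space $G+\mathcal S'$.

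Differentiating the action shows that $W$ is orthogonal to the tangent space of the orbit $\Gamma G$ at $G$ if and only if
$$W_{(b)}\text{ commutes with }P_b\text{ for all }b\ge1,\quad\text{and }W_{(0)}\text{ is aligned with }G_0.\tag{6}$$
We call $W$ *splitting* if it satisfies (6) and $\Pi'W\ne0$.

**Lemma 11.** *Suppose that a subspace $L'\subset\mathcal M$ has no splitting element. Then, for all $G',G''\in G+\mathcal S'$ close enough to $G$, there is $\gamma\in\Gamma$ such that $\gamma G'-G''$ is orthogonal to $L'$.*

*Proof.* Let $\Lambda=\Pi'L'$, and consider the map $f(\gamma,G',G'')=\Pi_\Lambda(\gamma G'-G'')$. It vanishes at $(\mathrm{id},G,G)$.

Suppose that its partial differential in $\gamma$ at this point is not onto $\Lambda$. Then some nonzero $\Pi'W$ with $W\in L'$ is orthogonal to the tangent space of the orbit. That tangent space lies in $\mathcal S'$, so $W$ is orthogonal to it too. Hence $W$ is splitting, a contradiction.

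By the implicit function theorem, the equation $f=0$ can therefore be solved for $\gamma$ when $G'$ and $G''$ are close to $G$. The difference $\gamma G'-G''$ then lies in $\mathcal S'$ and is orthogonal to $\Pi'L'$. So it is orthogonal to $L'$. ∎

### B.2 Refinement by a splitting element

Suppose that we append a splitting element $W$ to the list.

In the coordinate $a$, the compression of $\widehat W$ to $H_b$ has the matrix $W_{(b)}$. By (6), its eigenspaces are invariant under $P_b$. We multiply $U_b$ and $V_b$ on the right by the same orthogonal matrix of eigenvectors, and divide their columns according to these eigenspaces.

The compression of $\widehat W$ to $\mathcal X_0\oplus\mathcal Y_0$ is $\widehat{W_{(0)}}$. Each distinct positive singular value of $W_{(0)}$ gives a new block. We replace $\mathcal X_0$ and $\mathcal Y_0$ by the kernels of $W_{(0)}^\top$ and $W_{(0)}$ in these spaces. By Lemma 9, $G_0$ decomposes accordingly.

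The three conditions of B.1 are thus preserved. Since $\Pi'W\ne0$, the number $q$ of blocks increases strictly.

### B.3 First phase: observed pairs

*As long as $G_0\ne0$, the space $L$ has a splitting element.*

Suppose not. Apply Lemma 11 with $L'=L$, $G'=G-\varepsilon G_0$ and $G''=G$, for a small $\varepsilon\in(0,1)$. The resulting operator $\gamma G'$ has the same predictions as $G$. The singular values of $G$ are those of the $P_b$ together with those of $G_0$, and passing to $G'$ multiplies the latter by $1-\varepsilon$. Hence $\gamma G'$ dominates $F$ and has a smaller norm than $G$. This contradicts the choice of $G$.

We therefore refine by elements of $L$ as long as $G_0\ne0$. Let $\rho_0$ be the largest rank of $W_{(0)}$ for $W\in L$. Throughout this phase,
$$r+\rho_0\le\rho.\tag{7}$$
This holds initially. Suppose that we refine by $W\in L$, and that $W_{(0)}$ has rank $s$. Then $r$ increases by $s$. Let $W'\in L$ have a compression of rank $s'$ to the new spaces $\mathcal X_0$ and $\mathcal Y_0$. In singular bases of $W_{(0)}$, the compression of $W+\varepsilon W'$ to the old spaces is
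$$\begin{pmatrix}D+\varepsilon M_{11}&\varepsilon M_{12}\\ \varepsilon M_{21}&\varepsilon M_{22}\end{pmatrix},$$
where $D$ is invertible of size $s$ and $M_{22}$ has rank $s'$. The Schur complement is $\varepsilon(M_{22}+O(\varepsilon))$. So this matrix has rank at least $s+s'$ for small $\varepsilon\ne0$. Thus $\rho_0$ decreases by at least $s$, which proves (7).

Since $q\le r\le\rho$ and $q$ increases at each step, the phase ends with $G_0=0$ and $r\le\rho$. It has at least one step, because $G\ne0$.

### B.4 Second phase: additional pairs

We now set $\mathcal X_0=\{0\}$ and $\mathcal Y_0=\{0\}$. The conditions of B.1 still hold, and $r$ no longer changes.

Suppose that some $r_b\ge2$. We show how to obtain a splitting element with at most one additional pair.

*Case 1: $\Pi'L=\mathcal S'$.* Choose a nonzero traceless symmetric matrix $P$ that is diagonal in an orthonormal eigenbasis of $P_b$. Any $W\in L$ with $\Pi'W=U_bPV_b^\top$ is splitting.

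*Case 2: $\Pi'L\ne\mathcal S'$.* The tensors $x_i\otimes y_j$ span $\mathcal M$, so one of them, say $B$, satisfies $\Pi'B\notin\Pi'L$. Hence there is $D\in\mathcal S'$ that is orthogonal to $L$ and satisfies $\langle B,D\rangle>0$.

Replace $G$ by a maximizer of $\langle B,\cdot\rangle$ on the compact set
$$\{\gamma G:\gamma\in\Gamma,\ A(\gamma G)=AG\}.$$
This preserves the form (5), the predictions and the singular values.

If $L+\mathbb RB$ had no splitting element for this new $G$, we could apply Lemma 11 with $G'=G$ and $G''=G+\varepsilon D$, for a small $\varepsilon>0$. This would give $\gamma$ with $A(\gamma G)=AG$ and $\langle B,\gamma G\rangle>\langle B,G\rangle$, contradicting maximality. So $L+\mathbb RB$ has a splitting element.

In either case we refine, and we repeat until every $r_b$ equals $1$. The list then resolves $G$, and $\operatorname{rank}G\le r\le\rho$.

Every step of either phase increases $q$, and $q\le\rho$. So the list has at most $\rho$ elements. The first step uses no additional pair, and each later step uses at most one. Let $E$ consist of $\Delta$ and these pairs. Then $|E|\le N+\rho-1$, which proves part 1. Part 2 follows from Lemma 10. ∎

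## Appendix C. Proof of Proposition 5

Identify $\mathcal X_N$ with $\mathbb R^p$, and let the distinct users be the columns of $T\in GL_p$. Then $L=TL_I$, where $L_I$ is the space obtained for $T=I$. By semialgebraic stratification, $L_I\setminus\{0\}$ is a finite union of smooth submanifolds, on each of which the rank is constant. Let $M$ be one of them, with rank $r$.

Let $\mathcal P_r$ be the manifold of positive semidefinite $p\times p$ matrices of rank $r$. The group $GL_p$ acts transitively on it by congruence. Therefore
$$\Psi:GL_p\times M\to\mathcal P_r,\qquad\Psi(T,C)=TCC^\top T^\top,$$
is a submersion.

The matrices in $\mathcal P_r$ whose positive eigenvalues, in decreasing order, have prescribed multiplicities $r_1,\dots,r_q$ form a submanifold $\Sigma$. Its tangent vectors at $B=\sum_b\tau_b^2U_bU_b^\top$ are
$$JB-BJ+\sum_b\beta_bU_bU_b^\top,\qquad J\text{ skew-symmetric},\ \beta_b\in\mathbb R.$$
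The parametric transversality theorem states that if a smooth family of maps is jointly transverse to a submanifold, then almost every member of the family is transverse to it (Guillemin and Pollack, 1974, Chapter 2). There are finitely many pairs $(M,\Sigma)$. So, for almost every $T$, the map $\Psi(T,\cdot)$ is transverse to $\Sigma$ for all these pairs.

Fix such a $T$, a nonzero $Z\in L$ written as in (4), and symmetric matrices $P_b$. The matrix $\sum_b2\tau_bU_bP_bU_b^\top$ is tangent to $\mathcal P_r$ at $B=ZZ^\top$. By transversality, there are $Z'\in L$, a skew-symmetric $J$ and numbers $\beta_b$ with
$$\sum_b2\tau_bU_bP_bU_b^\top=Z'Z^\top+ZZ'^\top+JB-BJ+\sum_b\beta_bU_bU_b^\top .$$
Multiply by $U_b^\top$ on the left and by $U_b$ on the right. The commutator disappears, and we get
$$P_b=\operatorname{sym}(U_b^\top Z'V_b)+\frac{\beta_b}{2\tau_b}I .$$
Thus $\sum_bU_bP_bV_b^\top=\Pi_ZZ'+\varphi(Z)$, with $\varphi(\tau_b)=\beta_b/(2\tau_b)$. The case $Z=0$ is trivial. So the inputs are regular for almost every $T$.

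Regularity is invariant under isometries of $\mathcal X_N$. It is also invariant under rescaling of the users, which does not change $L$. It therefore depends only on the correlations.

For each of the finitely many patterns of multiplicities, Definition 4 is a first-order statement over the reals. By the Tarski–Seidenberg theorem, the set of positive definite correlation matrices that are not regular is semialgebraic. This set has empty interior, since otherwise its preimage would contain a nonempty open set of matrices $T$. It is therefore contained in the zero set of a nonzero polynomial $Q$.

The Gaussian mixture is positive definite when the attributes are distinct, and its diagonal entries equal $1$. Substituting its off-diagonal entries into $Q$ gives a real-analytic function
$$h(\xi)=\sum_nq_n\,\eta^{|n|}\exp\Big(-\gamma\sum_{a<b}n_{ab}\|\xi_a-\xi_b\|^2\Big),$$
where $n$ runs over the exponents of the monomials of $Q$, and the $q_n$ are their coefficients.

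The quadratic forms $\sum_{a<b}n_{ab}\|\xi_a-\xi_b\|^2$ are pairwise distinct, because the coefficient of $\langle\xi_a,\xi_b\rangle$ is $-2n_{ab}$. Choose $\xi$ at which their values are distinct. Then $s\mapsto h(\sqrt s\,\xi)$ is a nontrivial combination of distinct exponentials, so $h$ is not identically zero. Its zero set therefore has measure zero. ∎

## Appendix D. Proof of Theorem 6

Given $F$, consider the compact set
$$\mathcal C=\{G\in\mathcal M:\sigma_k(G)\le\sigma_k(F)\text{ for all }k\}.$$
For $G\in\mathcal C$, let $\mathcal K(G)$ be the convex cone of directions $JG+GJ'-PG$, where $J$ and $J'$ are skew-symmetric and $P$ is positive semidefinite. Each such direction is the initial velocity of the curve $(I-sP)e^{sJ}Ge^{sJ'}$, which stays in $\mathcal C$ for small $s\ge0$.

**Lemma 12.** *Let $Z\in\mathcal M$ satisfy $\langle G-Z,D\rangle\ge0$ for all $D\in\mathcal K(G)$. Then there is an SVD $Z=\sum_{k\le r}\tau_ku_k\otimes v_k$, with all $\tau_k>0$, such that $G=\sum_{k\le r}g_ku_k\otimes v_k$ with all $g_k\ge0$. In particular, $G\in\mathcal S(Z)$.*

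*Proof.* The directions $JG+GJ'$ form a linear space orthogonal to $G$. So $Z$ is orthogonal to them, and it is aligned with $G$. The directions $-PG$ then give $ZG^\top\succeq GG^\top$. In the decomposition of Lemma 9, this inequality says that $G_0G_0^\top\preceq0$ and $\tau_bP_b\succeq P_b^2$. Hence $G_0=0$ and $P_b\succeq0$. It remains to diagonalize each $P_b$. ∎

### D.1 Proof of part 1

Let $G_n$ minimize
$$\tfrac12\|G\|^2+\tfrac n2\|AG-AF\|^2$$
over $\mathcal C$. Comparison with the operator in (2) shows that $AG_n\to AF$. A subsequence of $(G_n)$ therefore converges to an operator that dominates $F$. It suffices to approximate each $G_n$ arbitrarily well by filtered elements of $L$ with the stated properties.

Fix $n$, and put $c=n(AF-AG_n)$ and $Z=A^*c$. The gradient of the objective at $G_n$ is $G_n-Z$, so Lemma 12 applies. Write
$$Z=U\operatorname{diag}(\tau)V^\top,\qquad G_n=U\operatorname{diag}(g)V^\top .$$
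If $Z=0$, then $G_n=0$ and we are done. So assume that $Z\ne0$.

*At most $N-1$ pairs $k<l$ satisfy $(\tau_k-\tau_l)(g_k-g_l)<0$.* For a skew-symmetric $J$, consider the curve
$$G(s)=Ue^{sJ}\operatorname{diag}(g)e^{-sJ}V^\top.$$
It stays in $\mathcal C$ and has constant norm. The second derivative of the objective at $s=0$ is
$$n\|AG'(0)\|^2-\langle Z,G''(0)\rangle=n\|AG'(0)\|^2+2\sum_{k<l}J_{kl}^2(\tau_k-\tau_l)(g_k-g_l).\tag{8}$$
The last sum is the familiar second variation on an isospectral orbit (Brockett, 1991).

The matrix $U^\top G'(0)V$ has zero diagonal, so $\langle c,AG'(0)\rangle=\langle Z,G'(0)\rangle=0$. Hence the linear map $J\mapsto AG'(0)$ has rank at most $N-1$. If there were $N$ pairs as above, some nonzero $J$ supported on them would satisfy $AG'(0)=0$. Then (8) would be negative, contradicting the minimality of $G_n$.

*Breaking the ties.* Choose distinct numbers $w_k$ such that $g_k>g_l$ implies $w_k>w_l$. The operator $U\operatorname{diag}(w)V^\top$ lies in $\mathcal S(Z)$. By regularity, it equals $\psi(Z)+\Pi_ZZ'$ for some filter $\psi$ and some $Z'\in L$.

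Consider an eigenspace of $\widehat Z$ with positive eigenvalue. The compression of $\widehat{Z'}$ to it has the eigenvectors $(u_k,v_k)$ that lie in this space, with the simple eigenvalues $w_k-\psi(\tau_k)$. By (P), for small $\varepsilon>0$, the operator $Z+\varepsilon Z'\in L$ has the simple singular values
$$\tau_k(\varepsilon)=\tau_k+\varepsilon\big(w_k-\psi(\tau_k)\big)+o(\varepsilon),$$
with singular pairs that tend to $(u_k,v_k)$. Its other singular values tend to $0$.

Set $\varphi_\varepsilon(\tau_k(\varepsilon))=g_k$, and $\varphi_\varepsilon=0$ elsewhere. This filter is nonnegative. The operator $\varphi_\varepsilon(Z+\varepsilon Z')$ has the same singular values as $G_n$, and it tends to $G_n$.

By the choice of $w$, pairs with $\tau_k=\tau_l$ create no inversion. Neither do the singular values that tend to $0$, since they are the smallest ones and the filter vanishes on them. So there are at most $N-1$ inversions. ∎

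### D.2 Proof of part 2

Let $F$ be a solution. Positive slopes imply that $s_k(v)<s_k(u)$ whenever $v<u$ and $s_k(u)<\infty$. By (2) and optimality, $F$ has the same singular values as $\Pi_{\mathcal X_N}F\Pi_{\mathcal Y_N}$. Hence $F$ has finite rank, and it has the same Hilbert–Schmidt norm as its orthogonal projection onto $\mathcal M$. So $F\in\mathcal M$.

By positive slopes and monotonicity, there is $\mu>0$ such that
$$\lambda\big(s_k(\sigma_k(F))-s_k(v)\big)\ge\tfrac\mu2\big(\sigma_k(F)^2-v^2\big)$$
for all $k\le\operatorname{rank}F$ and all $0\le v\le\sigma_k(F)$. Let $\kappa$ be a Lipschitz constant of $R$ on the compact set $A\mathcal C$. The optimality of $F$ gives, for all $G\in\mathcal C$,
$$\tfrac\mu2\big(\|F\|^2-\|G\|^2\big)\le\lambda\big(\Omega(F)-\Omega(G)\big)\le R(AG)-R(AF)\le\kappa\|AG-AF\| .$$
Differentiating along the curves that define $\mathcal K(F)$, we obtain
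$$\max_{\|c\|\le\kappa/\mu}\langle F-A^*c,D\rangle=\langle F,D\rangle+\frac\kappa\mu\|AD\|\ge0\qquad\text{for all }D\in\mathcal K(F).$$
The expression $\langle F-A^*c,D\rangle$ is affine in each variable, the ball is compact and convex, and the cone is convex. By the minimax theorem, a single $c$ satisfies $\langle F-A^*c,D\rangle\ge0$ for all $D\in\mathcal K(F)$.

Lemma 12 now gives $F\in\mathcal S(Z)$ with $Z=A^*c$. By regularity, $F=\varphi(Z)+\Pi_ZZ'$ for some filter $\varphi$ and some $Z'\in L$. ∎

## References

- J. Abernethy, F. Bach, T. Evgeniou and J.-P. Vert. A new approach to collaborative filtering: operator estimation with spectral regularization. *JMLR*, 10:803–826, 2009.
- A. Argyriou and F. Dinuzzo. A unifying view of representer theorems. *ICML*, 2014.
- A. Argyriou, C. A. Micchelli and M. Pontil. When is there a representer theorem? Vector versus matrix regularizers. *JMLR*, 10:2507–2529, 2009.
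- A. Argyriou, C. A. Micchelli and M. Pontil. On spectral learning. *JMLR*, 11:935–953, 2010.
- V. I. Arnold. Modes and quasimodes. *Funct. Anal. Appl.*, 6, 1972.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *J. Math. Anal. Appl.*, 83, 1981.
- C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay and P. Weiss. On representer theorems and convex regularization. *SIAM J. Optim.*, 29, 2019.
- R. W. Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra Appl.*, 146, 1991.
- V. Guillemin and A. Pollack. *Differential Topology*. Prentice-Hall, 1974.
- J. B. Hawkins and A. Ben-Israel. On generalized matrix functions. *Linear and Multilinear Algebra*, 1, 1973.
- T. Kato. *Perturbation Theory for Linear Operators*, 2nd edition. Springer, 1976.
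- A. S. Lewis and H. S. Sendov. Nonsmooth analysis of singular values. Part I: Theory. *Set-Valued Analysis*, 13, 2005.
- U. Marteau-Ferey, F. Bach and A. Rudi. Non-parametric models for non-negative functions. *NeurIPS*, 2020.
- H. Ramírez, A. Seeger and D. Sossa. Commutation principle for variational problems on Euclidean Jordan algebras. *SIAM J. Optim.*, 23, 2013.
- B. Schölkopf, R. Herbrich and A. J. Smola. A generalized representer theorem. *COLT*, 2001.
- M. Signoretto, L. De Lathauwer and J. A. K. Suykens. Learning tensors in reproducing kernel Hilbert spaces with multilinear spectral penalties. arXiv:1310.4977, 2013.
- M. Unser. A unifying representer theorem for inverse problems and machine learning. *Found. Comput. Math.*, 21, 2021.
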